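# Inference in Interactive Fixed Effects Models with Arbitrary Patterns of Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop inference for Bai's (2009) interactive fixed effects estimator in unbalanced panels without restricting the shape of the missing data pattern. Only the numbers of observations per unit and per period are restricted, so the panel may be disconnected and the missing entries may be unidentified. We assume exogenous missingness, non-collinear regressors, sub-Gaussian noise that is independent across units, and bounded, conditionally nondegenerate factors and loadings. Let $d$ be the smallest observation count. If $d$ is at least a fixed positive power of $N+T$, the estimator converges at rate $1/d$ up to logarithms, and the number of factors can be estimated consistently. The estimator is asymptotically normal if $d$ is proportional to $N+T$. For regressors whose conditional means are spanned by the factors and loadings, comparable counts of at least $(N+T)^{1/2+\varepsilon}$ suffice. In both cases, a jackknife that splits the observed cells at random gives valid confidence intervals. Our bias expression corrects an earlier formula.

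## 1 Introduction

Common shocks rarely affect all countries, firms, or households equally, and exposure to them is often correlated with the regressors of interest. Interactive fixed effects (IFE) models allow for this through a term $\lambda_i'f_t$, where $f_t$ collects the common factors and $\lambda_i$ the loadings. Bai (2009) estimates both by least squares, jointly with the slope coefficients, and derives the asymptotic distribution of the slopes. Moon and Weidner (2017) add predetermined regressors. Both articles consider balanced panels.

Most long panels are unbalanced. Bai, Liao, and Yang (2015) study the computation of the estimator in this case. Su, Wang, and Wang (2025) provide inference under exogenous missingness, under selection on regressors, factors, or loadings, and for block and staggered patterns. Following Fernández-Val and Weidner (2018), Czarnowske and Stammann (2026a) derive a limiting distribution when every cell is observed with probability bounded away from zero. They also state it for deterministic patterns in which every unit and every period has a positive share of observed cells.

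That last statement raises a basic question: does the shape of the pattern matter, or is it enough to count observations? Their derivation does not answer it, because the lower bound on the observation probabilities is what makes the Hessian of the incidental parameters invertible. A deterministic pattern may consist of separate blocks, or of blocks joined by a handful of cells. Each block then has its own $R\times R$ normalization, which the data determine poorly or not at all. Even with additive effects, conditions on connectivity are usual (Jochmans and Weidner 2019; Czarnowske and Stammann 2026b). With interactive effects, the objective is also nonconvex, and its infimum need not be attained (Gillis and Glineur 2011).

We show that counting is enough. Under the regularity conditions of Section 2.1, our contributions are as follows. First, for every pattern with at least $d\ge (N+T)^{\varepsilon}$ observations per unit and period, the unrestricted least squares estimator converges at rate $1/d$, up to logarithms. This is the usual order of the incidental parameter bias. Second, we derive its limiting distribution for every pattern with $d$ proportional to $N+T$. If the conditional means of the regressors are spanned by the factors and loadings, the result extends to sparse patterns, such as rotating panels with spells of length $(N+T)^{1/2+\varepsilon}$ and similarly many units per period. Third, we find that exogenous attrition does not by itself create a heteroskedasticity bias. An example shows that the centering in Czarnowske and Stammann (2026a) is incorrect in general. Fourth, we give a bias correction and a covariance estimator that are valid under the same conditions as the limiting distribution. Fifth, we give an estimator of the number of factors that is consistent for every pattern with $d\ge(N+T)^\varepsilon$.

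These results rest on a stability property. Any rank-$R$ fit to the observed cells recovers the factors locally, up to linear maps that vary across the panel, except at a small number of units and periods. No global recovery is needed.

Related work links unique matrix completion to the rigidity of graphs (Singer and Cucuringu 2010; Garamvölgyi, Jackson, Jordán, and Villányi 2025) and characterizes the patterns that permit stable completion (Chatterjee 2020). We need quantitative statements that also hold where completion is impossible. Our counting arguments follow the use of Warren's (1968) theorem for low-rank matrices by Srebro, Alon, and Jaakkola (2005). The preliminary bound in Appendix A.3, which only gives the rate $d^{-1/2}$, is analogous to the prediction bound of Law, Ritov, Zhang, and Zhu (2021). Our conditions on tails and factors are stronger than those customary for balanced panels.

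Section 2 presents the model, the asymptotic theory, and the inference procedure. Section 3 treats the number of factors. Section 4 contains the example, and Section 5 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\#$ for cardinality. For arrays indexed by the observed cells, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\|\cdot\|_\infty$ are the Euclidean inner product, its norm, and the largest absolute entry. Given vectors $u_i$ and $v_t$, the array with entries $u_i'v_t$ is $u\cdot v$. Limits are taken as $m:=N+T\to\infty$, and "wpa1" means with probability approaching one. Constants $C$ may change between occurrences. We write $U\lesssim V$ if $U\le CV$, and $U\prec V$ if $|U|\le(\log m)^CV$ wpa1. A bound involving $\prec$ holds simultaneously over all indices and parameters for which it is stated.

## 2 Estimation and Inference

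### 2.1 Model, Estimator, and Asymptotic Distribution

The model is
$$
y_{it}=x_{it}'\beta+\lambda_i'f_t+e_{it},\qquad (i,t)\in\mathcal D\subseteq\{1,\dots,N\}\times\{1,\dots,T\},
$$
with $K$ regressors and $R$ factors, where $1\le R\le\bar R$. The numbers $K$, $R$, and $\bar R$ are fixed. Let $\Lambda$ and $F$ collect the loadings and factors. Unit $i$ is observed in the periods $\mathcal T_i$, and period $t$ contains the units $\mathcal I_t$. Put $T_i=\#\mathcal T_i$, $N_t=\#\mathcal I_t$, and $n=\#\mathcal D$. Let $d$ and $\bar d$ be the smallest and largest of all the counts $T_i$ and $N_t$, and let $\kappa=m/d$.

The IFE estimator $(\hat\beta,\hat\Lambda,\hat F)$ is any measurable choice at which
$$
\sum_{(i,t)\in\mathcal D}(y_{it}-x_{it}'\hat\beta-\hat\lambda_i'\hat f_t)^2 \tag{1}
$$
is within $1/n$ of its infimum. No bounds are imposed on the parameters. The residuals are $\hat e_{it}$.

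Let $\mathcal C$ be a sigma-algebra with respect to which $\Lambda$ and $F$ are measurable. Define $\bar x_{it}=\mathbb E[x_{it}\mid\mathcal C]$, $\xi_{it}=x_{it}-\bar x_{it}$, and $\sigma_{it}^2=\mathbb E[e_{it}^2\mid\mathcal C]$.

**Assumption 1 (Pattern).** $\mathcal D$ is nonrandom, and $d\ge m^{\varepsilon}$ for some $\varepsilon>0$.

**Assumption 2 (Factors and Loadings).** Almost surely, $|\lambda_i|,|f_t|\le C$ and
$$
\mathbb E[\lambda_i\lambda_i'\mid F,\lambda_1,\dots,\lambda_{i-1}]\ge I/C,\qquad
\mathbb E[f_tf_t'\mid\Lambda,f_1,\dots,f_{t-1}]\ge I/C.
$$

**Assumption 3 (Errors and Regressors).** Conditional on $\mathcal C$:

i) The sequences $(x_{it},e_{it})_{t\in\mathcal T_i}$ are independent across $i$.

ii) Given the current and past regressors and the past errors of unit $i$, $e_{it}$ has mean zero and variance at least $1/C$.

iii) $|\bar x_{it}|\le C$. The vector $\chi_i$ that stacks $(e_{it},\xi_{it})_{t\in\mathcal T_i}$ is sub-Gaussian, meaning $\mathbb E[\exp(z'\chi_i)\mid\mathcal C]\le\exp(C|z|^2)$ for all $z$.

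iv) $|\mathbb E[\xi_{it'}e_{it}\mid\mathcal C]|\le C(t'-t)^{-3}$ for $t'>t$.

**Assumption 4 (Non-Collinearity).** Wpa1, $\sum_{\mathcal D}\min\{(x_{it}'b-L_{it})^2,1\}\ge n/C$ for all unit vectors $b$ and all matrices $L$ of rank at most $2\bar R$.

**Remark 1 (Assumptions).**

- Random patterns are covered by conditioning on $\mathcal D$. They may depend on factors and loadings, provided the assumptions hold given $\mathcal D$. Selection on the errors is excluded.
- Assumption 2 is a conditional form of the strong factor condition. It permits discrete distributions and serial dependence. It also permits a constant coordinate if the other coordinates have nondegenerate innovations.
- Assumption 4 holds if $\operatorname{Var}(x_{it}\mid\mathcal C)\ge I/C$ (see Appendix A.1).

**Theorem 1 (Rate of Convergence).** *Under Assumptions 1–4,*
$$
|\hat\beta-\beta|\prec\sqrt{\kappa/n}\le\sqrt2/d .
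$$

The limiting distribution requires one more condition.

**Assumption 5 (Observation Counts).** One of the following holds.

(D) *Dense case.* $d\ge m/C$.

(S) *Sparse case.* $m^2\bar d/(d^2n)\lesssim m^{-\varepsilon}$ for some $\varepsilon>0$. Each regressor satisfies $\bar x_{it}=c_i'f_t+\lambda_i'a_t$ for some $\mathcal C$-measurable vectors with $|c_i|,|a_t|\le C$.

Case (D) is the uniform version of the deterministic condition in Czarnowske and Stammann (2026a). The count condition in (S) holds if $\bar d\lesssim d$ and $d\ge m^{1/2+\varepsilon}$. It holds for any $\bar d$ if $d\ge m^{2/3+\varepsilon}$. The condition on $\bar x_{it}$ covers regressors that load on the common factors, as in Pesaran (2006). It also covers the lagged outcome in a stationary AR(1) model, where $a_t=\sum_{j\ge0}\beta^jf_{t-1-j}$.

Let $\Phi_i=\sum_{t\in\mathcal T_i}f_tf_t'$ and $\Psi_t=\sum_{i\in\mathcal I_t}\lambda_i\lambda_i'$. Let $P$ and $Q$ be the orthogonal projections onto the arrays of the form $u\cdot f$ and $\lambda\cdot v$, respectively. Put $A=P+Q$, and let $\Pi$ project onto the range of $A$. With $\ddot x=x-\Pi\bar x$, taken regressor by regressor, define
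$$
W=\frac1n\sum_{\mathcal D}\mathbb E[\ddot x_{it}\ddot x_{it}'\mid\mathcal C],\qquad
\Omega=\frac1n\sum_{\mathcal D}\mathbb E[e_{it}^2\ddot x_{it}\ddot x_{it}'\mid\mathcal C].
$$

The bias involves coefficients $c_i$ and $a_t$ for each regressor. In case (S), they are given. In case (D), least squares coefficients may be unstable, so we use a vanishing ridge. Let $\alpha$ be the largest of the numbers $5^{-j}$, $j\ge2$, for which $A$ has no eigenvalue in $(m^{-10\alpha},m^{-2\alpha}]$. Set
$$
\varrho=m^{-6\alpha},\qquad s=\varrho(A+\varrho I)^{-1}\bar x,\qquad c\cdot f=Ps/\varrho,\qquad \lambda\cdot a=Qs/\varrho. \tag{2}
$$
In both cases, regress these coefficients on the loadings within each period and on the factors within each unit. The residuals are
$$
\tilde c_{it}=c_i-\Big(\sum_{j\in\mathcal I_t}c_j\lambda_j'\Big)\Psi_t^{-1}\lambda_i,\qquad
\tilde a_{it}=a_t-\Big(\sum_{t'\in\mathcal T_i}a_{t'}f_{t'}'\Big)\Phi_i^{-1}f_t .
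$$
For each regressor, the components of the bias are
$$
B_1=\sum_i\sum_{\substack{t,t'\in\mathcal T_i\\ t<t'}}f_t'\Phi_i^{-1}f_{t'}\,\mathbb E[x_{it'}e_{it}\mid\mathcal C],\qquad
B_2=\sum_{\mathcal D}\sigma_{it}^2\,\tilde c_{it}'\Psi_t^{-1}\lambda_i,\qquad
B_3=\sum_{\mathcal D}\sigma_{it}^2\,\tilde a_{it}'\Phi_i^{-1}f_t .
$$
Let $B$ be the $K$-vector that stacks $B_1+B_2+B_3$.

**Theorem 2 (Asymptotic Distribution).** *Under Assumptions 1–5, the eigenvalues of $W$ and $\Omega$ lie in $[1/C,C]$ wpa1, and*
$$
\sqrt n(\hat\beta-\beta)+\frac{W^{-1}B}{\sqrt n}=\frac{W^{-1}}{\sqrt n}\sum_{\mathcal D}\ddot x_{it}e_{it}+o_P(1),\qquad
\frac{\Omega^{-1/2}}{\sqrt n}\sum_{\mathcal D}\ddot x_{it}e_{it}\overset d\to\mathcal N(0,I).
$$

The term $B_1$ is the feedback bias of Nickell (1981) and Moon and Weidner (2017). The terms $B_2$ and $B_3$ are due to heteroskedasticity. Since $\sum_{i\in\mathcal I_t}\lambda_i\tilde c_{it}'=0$, we have $B_2=0$ if $\sigma_{it}^2$ does not vary across units. Likewise, $B_3=0$ if it does not vary over time. With homoskedastic errors and strictly exogenous regressors, the estimator is therefore correctly centered for every pattern covered by the theorem.

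### 2.2 Local Recovery of the Factors

Without connectivity, no single matrix need map the estimated factors to the true ones. The following proposition supplies a matrix for almost every unit and period. It shows that few distinct matrices are needed and that they are nearly compatible on the observed cells.

**Proposition 1 (Local Recovery).** *Under Assumptions 1 and 2, there is a constant $h_0>0$ such that the following holds wpa1. It holds simultaneously for all $\hat\lambda_i,\hat f_t\in\mathbb R^R$ and all reference points with $|\lambda_i^\circ-\lambda_i|^2,|f_t^\circ-f_t|^2\le h_0$. Write $r=\hat\lambda\cdot\hat f-\lambda^\circ\cdot f^\circ$.*

*i) Let $w\ge\|r\|^2$ and $0<h\le\min(h_0,w/m)$. There is a set $\mathcal X$ of units and periods with $\#\mathcal X\prec w/(dh)$, outside of which*
$$
\hat\lambda_i=G_i'(\lambda_i^\circ+u_i),\qquad \hat f_t=H_t(f_t^\circ+v_t),\qquad |u_i|^2,|v_t|^2\le h,
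$$
*with invertible $G_i$ and $H_t$. Moreover,*
$$
\begin{aligned}
&\sum_{i\notin\mathcal X}\Big(T_i|u_i|^2+\sum_{t\in\mathcal T_i}|G_i\hat f_t-f_t^\circ|^2\Big)
+\sum_{t\notin\mathcal X}\Big(N_t|v_t|^2+\sum_{i\in\mathcal I_t}|H_t'\hat\lambda_i-\lambda_i^\circ|^2\Big)\\
&\qquad+\sum_{(i,t)\in\mathcal D:\ i,t\notin\mathcal X}|G_iH_t-I|^2\ \prec\ w .
\end{aligned}\tag{3}
$$
*There is a list of $O(\kappa\log m)$ periods such that $G_i$ depends only on the first listed period in $\mathcal T_i$. The same holds for $H_t$ with a list of units.*

*ii) If the $\hat f_t$ lie in a proper subspace of $\mathbb R^R$, then $\|r\|^2\ge n/C$.*

The poorly determined part of the model thus has about $\kappa=m/d$ parameters, while the whole model has about $m$. This is why it can be left unidentified without affecting inference on $\beta$.

### 2.3 Bias Correction

The covariance estimator requires residualized regressors. Let $\hat P$ and $\hat Q$ be the projections $P$ and $Q$ evaluated at the estimates, and let $\hat A=\hat P+\hat Q$. We damp the alternating projections of Czarnowske and Stammann (2026a).

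**Algorithm 1 (Damped alternating projections).** Given a regressor $x$, set $\rho=d^{2/3}/m$ and $p=q=0$. Repeat the following until convergence.

- **Step 1.** Update $p=\hat P(x-q)/(1+\rho)$.
- **Step 2.** Update $q=\hat Q(x-p)/(1+\rho)$.

Return $\hat x=x-p-q$.

Each sweep contracts by at least the factor $(1+\rho)^{-2}$, whatever the pattern. The limit is $\hat x=\rho(\hat A+\rho I)^{-1}x$.

We remove the bias with a half-sample jackknife in the spirit of Dhaene and Jochmans (2015); see also Hughes (2022), who leaves out cells of a network. Conventional half-panels can differ systematically in unbalanced data (Czarnowske and Stammann 2026b). Because our theory allows any shape, we can use random halves that retain all units and periods.

**Algorithm 2 (Inference on $\beta$).**

- **Step 1.** Compute the IFE estimator on $\mathcal D$.
- **Step 2.** Cut each $\mathcal T_i$ into blocks of $\ell=\lceil\sqrt d\rceil$ successive observations, the last possibly shorter. Assign each block to $\mathcal D_1$ or $\mathcal D_2$ by an independent fair coin.
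- **Step 3.** Compute the IFE estimators $\hat\beta_1$ and $\hat\beta_2$ on the two halves, and set $\tilde\beta=2\hat\beta-(\hat\beta_1+\hat\beta_2)/2$.
- **Step 4.** Apply Algorithm 1 on $\mathcal D$. Set $\hat W=n^{-1}\sum_{\mathcal D}\hat x_{it}\hat x_{it}'$ and $\hat\Omega=n^{-1}\sum_{\mathcal D}\hat e_{it}^2\hat x_{it}\hat x_{it}'$.

**Theorem 3 (Feasible Inference).** *Under Assumptions 1–5, $\hat W-W=o_P(1)$, $\hat\Omega-\Omega=o_P(1)$, and*
$$
\hat\Omega^{-1/2}\hat W\sqrt n(\tilde\beta-\beta)\overset d\to\mathcal N(0,I).
$$

The correction does not increase the asymptotic variance.

## 3 Estimating the Number of Factors

For randomly missing data, the number of factors can be read from the spectrum of the matrix with zeros in the missing cells (Jin, Miao, and Su 2021; Zeng, Zeng, and Zhu 2026). With a structured pattern, inserting zeros changes the rank of the signal. In the supplementary simulations of Czarnowske and Stammann (2026a), six estimators applied to this matrix average between 1.09 and 5.22 when there are two factors. These figures refer to their largest homoskedastic design with staggered spells and 40% missing data.

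We use the observed cells only, with a criterion of the type proposed by Bai and Ng (2002). Let $S(R')$ be the infimum of (1) with $R'$ factors, and define
$$
\hat R\in\operatorname*{arg\,min}_{0\le R'\le\bar R}\ \big\{S(R')+R'\sqrt{mn}\big\}.
$$

**Theorem 4 (Number of Factors).** *Under Assumptions 1–4, $\hat R=R$ wpa1.*

Theorems 1–3 therefore remain valid when the estimators use $\hat R$ factors.

## 4 An Example with Attrition

Let $N=T=2k$, $R=1$, and $f_t=1$. Odd units have $\lambda_i=1$ and are always observed. Even units have $\lambda_i=2$ and leave after period $k$. Let
$$
x_{it}=\theta\,\lambda_i\,\mathbf 1\{t>k\}+\xi_{it},
$$
where all $\xi_{it}$ and $e_{it}$ are independent standard normal. Assumptions 1–5 hold, with $B=0$, $W=\Omega=1$, and $n=3NT/4$. Theorem 2 gives
$$
\sqrt{NT}(\hat\beta-\beta)\overset d\to\mathcal N(0,4/3).
$$

The example also satisfies the deterministic attrition condition of Czarnowske and Stammann (2026a). Their first two bias terms vanish here. Their third is the limit of
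$$
\frac1N\sum_tN_t\sum_{i\in\mathcal I_t}[(I-P)\bar x]_{it}\frac{\lambda_if_t}{\Psi_t\Phi_i}
=\frac1{2k}\Big(-\frac{\theta k}{10}+\frac{\theta k}4\Big)=\frac{3\theta}{40}.
$$
Indeed, $(I-P)\bar x$ is zero for even units. For odd units it equals $-\theta/2$ in the first half and $\theta/2$ in the second, where $N_t/\Psi_t$ equals $2/5$ and $1$, respectively.

Their Hessian is $3/4$, so their formula places the mean of the limit at $-\theta/10$. The error grows without bound in $\theta$. It arises because their expression separates the sum of the error variances from the remaining weights, which is not valid when $\Psi_t/N_t$ changes with the composition of the sample.

## 5 Concluding Remarks

Under our assumptions, inference on the slopes of an IFE model does not require that the missing entries can be recovered. The only features of the pattern that need to be checked are the observation counts.

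Some questions remain open. We do not know whether the exponent $1/2$ in the sparse case is sharp, or whether normality holds there without the restriction on $\bar x_{it}$. Our results also concern near-global minimizers of (1), and we do not show that a particular algorithm finds one.

## A Appendix

We repeatedly use $n\ge md/2$ and $\sum_{\mathcal D}(T_iN_t)^{-1}\le\kappa$. By Assumptions 1 and 2 and Azuma's inequality, wpa1
$$
\Phi_i\ge T_iI/C,\qquad\Psi_t\ge N_tI/C\qquad\text{for all }i,t. \tag{A.1}
$$
We work on this event. For small $h_0$, (A.1) also holds at every reference point. The operator $P$ links only cells of the same unit, and $Q$ only cells of the same period. Hence $\operatorname{tr}(PQ)$ is the sum of the products of their diagonal entries, and
$$
\operatorname{tr}(PQ)\lesssim\kappa. \tag{A.2}
$$
Moments of errors and regressors are conditional on $\mathcal C$.

### A.1 Two Uniform Bounds

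Consider arrays with at most $m^C$ entries. A family of such arrays has *complexity* $p\ge1$ if it is a union of at most $m^p$ subfamilies of the following kind. Each subfamily is parametrized by a subset of $\mathbb R^p$. Every entry is a semialgebraic function, from a fixed finite list, of boundedly many prescribed coordinates and prescribed constants. For example, matrices of bounded rank have complexity $O(m)$.

**Lemma 1.** *Consider a family of complexity $p$.*

*i) For fixed $C$, its members with entries bounded by $m^C$ have an $m^{-C}$-net in the maximum norm of size $\exp(O(p\log m))$.*

*ii) Suppose the family lies in $\mathbb R^{\mathcal D}$ and is determined by $\mathcal C$, and $\chi$ is sub-Gaussian given $\mathcal C$. With probability at least $1-m^{-5}$, all members $z$ satisfy $|\langle\chi,z\rangle|\lesssim\sqrt{p\log m}\,\|z\|$.*

*Proof.* For each function $\varphi$ in the list, the relation $\varphi(z)>y$ is decided by the signs of finitely many fixed polynomials in $(z,y)$. Let $y$ range over a grid of mesh $m^{-C}$ in $[-m^C,m^C]$. Within a subfamily, the grid positions of all entries are then decided by the signs of $m^{O(1)}$ polynomials of bounded degree in $p$ variables.

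By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $J\ge p$ polynomials of degree at most $k$ in $p$ variables have at most $(8\mathrm ekJ/p)^p$ sign patterns. For $J<p$, there are at most $3^p$. Keeping one member per pattern proves i).

For ii), normalize $z$ to unit length, with the scale as one more parameter. Apply the sub-Gaussian tail bound on an $m^{-3}$-net. Passing from the net to $z$ costs at most $nm^{-3}\|\chi\|_\infty$, which is below one except with probability $o(m^{-5})$. ∎

Call $(\tilde\lambda_i)$ *close* if $\max_i|\tilde\lambda_i-\lambda_i|\le\eta$, and likewise for $(\tilde f_t)$. The constant $\eta>0$ is fixed in the next proof.

**Lemma 2.** *Consider a nonrandom family of complexity $p$. With probability at least $1-m^{-5}$, the following holds for all members, all close $\tilde\lambda$ and $\tilde f$, and all $\delta>0$.*

*i) Let the members be arrays of vectors $z_{it}\in\mathbb R^R$. If $\sum_{\mathcal D}(\tilde\lambda_i'z_{it})^2\le\delta$, then $\sum|z_{it}|^2\lesssim\delta$ after deleting $O(p\log^2m)$ units. The same holds with units and periods interchanged.*

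*ii) Let the members be arrays of $R\times R$ matrices $\Theta_{it}$. If $\sum_{\mathcal D}(\tilde\lambda_i'\Theta_{it}\tilde f_t)^2\le\delta$, then $\sum|\Theta_{it}|^2\lesssim\delta$ after deleting $O(p\log^2m)$ units and periods.*

*Proof.* We use the martingale form of Chernoff's bound. Suppose adapted variables $Y_j\in[0,b]$ have conditional means whose sum is almost surely at least $\mu$. Then
$$
\mathbb P\Big(\sum_jY_j\le\mu/2\Big)\le\exp(-\mu/(8b)).
$$

Consider ii). Divide the array by $\sqrt\delta$, and shrink every $\Theta_{it}$ whose norm exceeds $m$ to norm $m$. The hypothesis now holds with $\delta=1$, and the resulting arrays have complexity $p+1$. By Lemma 1, there is an element $\Theta^\flat$ of a nonrandom net with $\sum|\Theta_{it}-\Theta^\flat_{it}|^2\le1$.

Fix $\Theta^\flat$, and give cell $(i,t)$ the weight $|\Theta^\flat_{it}|^2$. Let $q=C_1p\log m$ with $C_1$ large. While the remaining total weight $Z$ exceeds one, delete any unit or period that carries more than $Z/q$. Initially $Z\le m^4$, so the procedure stops after $O(q\log m)$ deletions. Sums below run over the remaining cells.

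Suppose the final $Z$ exceeds one. Apply Chernoff's bound to $Y_t=\sum_i|\Theta^\flat_{it}f_t|^2$. Then apply it, conditional on $F$, to $Y_i=\sum_t(\lambda_i'\Theta^\flat_{it}f_t)^2$. All these variables are $O(Z/q)$, so Assumption 2 gives
$$
\sum(\lambda_i'\Theta^\flat_{it}f_t)^2\ge Z/C
$$
with probability at least $1-2\exp(-q/C)$. For large $C_1$, this holds on the entire net with the stated probability.

Replacing $(\lambda,f,\Theta^\flat)$ by $(\tilde\lambda,\tilde f,\Theta)$ and using the triangle inequality yields $\sqrt{Z/C}\le C+C\eta\sqrt Z$. For small $\eta$, this implies $Z\lesssim1$. Thus $\sum|\Theta_{it}|^2\lesssim1$ whether or not $Z>1$. In particular, no remaining cell was shrunk.

The proof of i) is the same. Only units are deleted, and Chernoff's bound is applied once, to $Y_i=\sum_t(\lambda_i'z^\flat_{it})^2$. ∎

We apply these lemmas to $O(\log m)$ families for each $p\le m^2$. By a union bound, their conclusions hold together wpa1, so $p$ may depend on the data.

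*The sufficient condition in Remark 1.* Let $\psi$ clip real numbers to $[-1,1]$. For a unit vector $b$, put $\xi^b_{it}=\xi_{it}'b$ and $z_{it}=L_{it}-\bar x_{it}'b$. Lemma 1 gives $\langle\xi^b,\psi(z)\rangle\prec\sqrt{mn}$.

If $\operatorname{Var}(x_{it}\mid\mathcal C)\ge I/C$, then wpa1 $\langle\xi^b,\psi(\xi^b)\rangle\ge n/C$ and $\|\xi^b\|^2\lesssim n$ for all $b$. This follows from bounded fourth moments, Chebyshev's inequality across units with $\sum_iT_i^2\le n^2/d$, and a finite net for $b$. The Cauchy–Schwarz inequality now gives $\|\psi(\xi^b)-\psi(z)\|^2\ge n/C$. The left side is at most four times the sum in Assumption 4.

### A.2 Proof of Proposition 1

The proof has three parts. *Part 1* constructs a linear map for each unit. *Part 2* selects a small number of these maps. *Part 3* shows that they are compatible. Take $h_0\le\eta^2/4$.

*Part 1.* For an $R$-tuple of periods $\tau=(t_1,\dots,t_R)$, let $\hat F_\tau$ and $F^\circ_\tau$ be the matrices with columns $\hat f_{t_j}$ and $f^\circ_{t_j}$. If $\hat F_\tau$ is invertible, define
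$$
\gamma=\hat F_\tau^{-1}\hat f_t,\qquad\zeta(\tau,t)=\frac{f_t^\circ-F_\tau^\circ\gamma}{\sqrt{1+|\gamma|^2}} .
$$
Otherwise, set $\zeta(\tau,t)=F^\circ_\tau\gamma$, where $\gamma$ is the lexicographically largest unit null vector of $\hat F_\tau$. This function is semialgebraic.

In both cases, $\zeta$ combines reference factors with a unit vector of weights that annihilates the corresponding fitted factors. Therefore, if all these periods lie in $\mathcal T_i$,
$$
(\lambda_i^{\circ\prime}\zeta(\tau,t))^2\le r_{it}^2+\sum_{j=1}^Rr_{it_j}^2. \tag{A.3}
$$

Consider the class of units with $D\le T_i<2D$, where $D$ is a power of two. As an auxiliary device, draw periods independently and uniformly. For each unit in the class, evaluate $\zeta$ at the first $R+1$ draws that fall in $\mathcal T_i$, and call the result $\zeta_i$. These draws are uniform on $\mathcal T_i^{R+1}$. Except with probability $m^{-2}$, they occur for every unit in the class among the first $p=\lceil C(m/D)\log m\rceil$ draws.

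On this event, $(\zeta_i)$ belongs to a nonrandom family of complexity $O(p)$. The first $p$ draws index the subfamily, and the values of $(\hat f_t,f_t^\circ)$ at these draws are the parameters. Place $\zeta_i$ in one cell of unit $i$ and zeros elsewhere. Lemma 2 i) gives, for every $h>0$,
$$
\sum_i\min\{|\zeta_i|^2,h\}\lesssim\sum_i(\lambda_i^{\circ\prime}\zeta_i)^2+hp\log^2m .
$$
Off the event, the left side is at most $hm$. Use (A.3), average over the draws, multiply by $2D$, and sum over the classes. With $\mathbb E_\tau$ denoting the average over $\mathcal T_i^R$, we obtain
$$
\sum_i\mathbb E_\tau\sum_{t\in\mathcal T_i}\min\{|\zeta(\tau,t)|^2,h\}\lesssim\|r\|^2+hm\log^4m. \tag{A.4}
$$

By the Cauchy–Binet formula and (A.1),
$$
\mathbb E_\tau\det(F^\circ_\tau)^2=R!\,\det\Big(T_i^{-1}\sum_{t\in\mathcal T_i}f_t^\circ f_t^{\circ\prime}\Big)\ge1/C .
$$
The factors are bounded, so a share of at least $1/C$ of the tuples has smallest singular value at least $1/C$. Among these, choose the tuple $\tau_i$ with the smallest inner sum in (A.4). Then (A.4) also holds with $\tau_i$ in place of the average.

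If $\hat F_{\tau_i}$ is singular, then $|\zeta(\tau_i,t)|^2\ge h_0$ for all $t$, provided $h_0$ is small. Under the hypothesis of ii), this happens for every $i$. Taking $h=h_0$ gives $n\lesssim\|r\|^2+m\log^4m$, which proves ii).

For i), put $U_i=F^\circ_{\tau_i}\hat F_{\tau_i}^{-1}$, or $U_i=I$ in the singular case. If $|\zeta(\tau_i,t)|^2<h\le h_0$, then
$$
|\gamma|/C\le|F^\circ_{\tau_i}\gamma|\le C+\sqrt{h_0}\,(1+|\gamma|).
$$
For small $h_0$, it follows that $|\gamma|\lesssim1$, and hence $|U_i\hat f_t-f^\circ_t|\lesssim|\zeta(\tau_i,t)|$. Since $hm\le w$,
$$
\sum_{\mathcal D}\min\{|U_i\hat f_t-f_t^\circ|^2,h\}\prec w. \tag{A.5}
$$

*Part 2.* Now draw units independently and uniformly. Let $i(t)$ be the first draw in $\mathcal I_t$, which is uniform on $\mathcal I_t$. Set $H_t=U_{i(t)}^{-1}$ and $v_t=U_{i(t)}\hat f_t-f^\circ_t$.

The mean of $\sum_tN_t\min\{|v_t|^2,h\}$ over the draws is the left side of (A.5). With probability above $1/2$, every $i(t)$ occurs among the first $\lceil C\kappa\log m\rceil$ draws. By Markov's inequality, some list of this length therefore covers all periods and satisfies
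$$
\sum_tN_t\min\{|v_t|^2,h\}\prec w .
$$
Interchanging units and periods in Parts 1 and 2 gives $G_i$ and $u_i$.

Let $\mathcal X_0$ contain the units with $|u_i|^2>h$ and the periods with $|v_t|^2>h$. Then $\#\mathcal X_0\prec w/(dh)$. Outside $\mathcal X_0$, we have $\sum T_i|u_i|^2+\sum N_t|v_t|^2\prec w$. Note also that $\kappa\le w/(dh)$.

*Part 3.* Put $\Theta_{it}=G_iH_t-I$ on the cells that avoid $\mathcal X_0$, and zero elsewhere. On those cells,
$$
(\lambda_i^\circ+u_i)'\Theta_{it}(f_t^\circ+v_t)=r_{it}-u_i'f_t^\circ-\lambda_i^{\circ\prime}v_t-u_i'v_t,
$$
so the squares of the left side sum to $\prec w$. The vectors $\lambda^\circ_i+u_i$ and $f^\circ_t+v_t$, completed by the true values on $\mathcal X_0$, are close.

The array $\Theta$ is determined by the two lists, the matrices attached to them, and $\mathcal X_0$. Its complexity is thus $\prec w/(dh)$. Lemma 2 ii) gives $\mathcal X_1\supseteq\mathcal X_0$, with $\#\mathcal X_1\prec w/(dh)$, such that $\sum|\Theta_{it}|^2\prec w$ over the cells that avoid $\mathcal X_1$.

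It remains to bound $z_{it}:=G_i\hat f_t-f_t^\circ$ for $i\notin\mathcal X_1$. If $t\notin\mathcal X_1$, then $z_{it}=v_t+\Theta_{it}(f^\circ_t+v_t)$, which is already controlled. If $t\in\mathcal X_1$, then
$$
(\lambda_i^\circ+u_i)'z_{it}=r_{it}-u_i'f_t^\circ .
$$
This part of $z$ is determined by $\mathcal X_1$, the list of periods with its matrices, and $(\hat f_t,f^\circ_t)_{t\in\mathcal X_1}$. Its complexity is again $\prec w/(dh)$. By Lemma 2 i), its squared norm is $\prec w$ after deleting $\prec w/(dh)$ further units.

The same argument controls $H_t'\hat\lambda_i-\lambda_i^\circ$ after deleting further periods. Let $\mathcal X$ contain $\mathcal X_1$ and both deleted sets. ∎

### A.3 Proofs of Theorems 4 and 1

For $b\in\mathbb R^K$, write $Xb$ for the array $(x_{it}'b)$. Each regressor satisfies $\|x\|\prec\sqrt n$ and, by Assumption 3 ii), $\langle x,e\rangle\prec\sqrt n$. Assumption 4 thus implies
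$$
n|b|^2+\|L\|^2\prec\|Xb+L\|^2\qquad\text{whenever }\operatorname{rank}L\le2\bar R. \tag{A.6}
$$

*Part 1 (A preliminary bound and Theorem 4).* Consider any fit with slope $\beta+b$ and a factor matrix $L$ of rank at most $\bar R$. Put $\Delta=Xb+L-\lambda\cdot f$. Lemma 1 and (A.6) give $\langle e,\Delta\rangle\prec\sqrt m\,\|\Delta\|$. Hence, wpa1 and for all such fits,
$$
\|e-\Delta\|^2\ge\|e\|^2+\tfrac12\|\Delta\|^2-m(\log m)^C. \tag{A.7}
$$

For $R'\ge R$, we have $S(R')\le\|e\|^2$, and therefore $S(R')-\|e\|^2\prec m$. For $R'<R$, Proposition 1 ii) and (A.6) give $\|\Delta\|^2\ge n/(\log m)^C$. The penalty $\sqrt{mn}$ is larger than $m$ and smaller than $n$ by a power of $m$. This proves Theorem 4. Inequality (A.7) also shows that $\|\Delta\|^2\prec m$ at the IFE estimator.

*Part 2 (Theorem 1).* Define the reference point $\lambda_i^\circ=\lambda_i+u_i^\circ$, $f_t^\circ=f_t+v_t^\circ$ by
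$$
u_i^\circ=\Phi_i^{-1}\sum_{t\in\mathcal T_i}f_te_{it},\qquad v_t^\circ=\Psi_t^{-1}\sum_{i\in\mathcal I_t}\lambda_ie_{it}.
$$
Sub-Gaussian tails give $|u_i^\circ|\prec T_i^{-1/2}$ and $|v_t^\circ|\prec N_t^{-1/2}$. Thus $\|u^\circ\cdot v^\circ\|^2\prec\kappa$ and $\|Pe\|^2+\|Qe\|^2\prec m$.

The array $\tilde e=(I-A)e$ is sub-Gaussian because $\|I-A\|\le1$. It satisfies $P\tilde e=-PQe$ and $Q\tilde e=-QPe$, so (A.2) gives $\|P\tilde e\|+\|Q\tilde e\|\prec\sqrt\kappa$. With $b=\hat\beta-\beta$ and $r$ as in Proposition 1,
$$
\hat e=\tilde e-u^\circ\cdot v^\circ-Xb-r. \tag{A.8}
$$

By Part 1, $w:=\max\{\|r\|^2,\kappa\}\prec m$. Apply Proposition 1 with $h=\sqrt{w/(dm)}$. This is permitted because $1/d\le h\le w/m$ and $h\prec d^{-1/2}$. Note that $w/(dh)=mh=\sqrt{w\kappa}$. Set $u_i=v_t=0$ on $\mathcal X$, and write
$$
r=u\cdot f+\lambda\cdot v+r^{\rm low}+r^{\rm rem},\qquad
r^{\rm low}_{it}=\begin{cases}
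\lambda_i'(G_iH_t-I)f_t,& i,t\notin\mathcal X,\\
\lambda_i'(G_i\hat f_t-f_t^\circ),& i\notin\mathcal X,\ t\in\mathcal X,\\
(H_t'\hat\lambda_i-\lambda_i^\circ)'f_t,& i\in\mathcal X,\ t\notin\mathcal X,\\
r_{it},& i,t\in\mathcal X.
\end{cases}
$$

By (3), the first two terms have inner product $\prec\sqrt{w\kappa}$ with $\tilde e$.

The array $r^{\rm low}$ has norm $\prec\sqrt w$. Given $\mathcal C$, it is determined by the lists, their matrices, $\mathcal X$, and the fitted and reference vectors on $\mathcal X$. Its complexity is therefore $\prec\sqrt{w\kappa}$.

Every term of $r^{\rm rem}_{it}$ is bounded by one of the quantities squared in (3), times a constant multiple of $|u_i^\circ|+|v_t^\circ|+|u_i|+|v_t|\prec\sqrt h$. Hence $\|r^{\rm rem}\|\prec\sqrt{hw}$. This array has complexity $O(m)$.

Lemma 1 now yields
$$
\langle\tilde e,r\rangle\prec\sqrt{w\kappa}+(w\kappa)^{1/4}\sqrt w+\sqrt{mhw}\prec w^{3/4}\kappa^{1/4}.
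$$
For each regressor, $\|P\xi\|^2+\|Q\xi\|^2\prec m$, and so
$$
\langle\tilde e,x\rangle=\langle e,x\rangle-\langle e,A\bar x\rangle-\langle Ae,\xi\rangle\prec\sqrt n+m\lesssim\sqrt{n\kappa}.
$$

Comparing the objective at the estimator with its value at $(\beta,\Lambda^\circ,F^\circ)$ gives
$$
\|Xb+r\|^2\le2\langle\tilde e-u^\circ\cdot v^\circ,\,Xb+r\rangle+1/n .
$$
By (A.6), $n|b|^2+w\prec w^{3/4}\kappa^{1/4}+\sqrt{n\kappa}\,|b|$. Therefore
$$
n|b|^2+w\prec\kappa,\qquad\#\mathcal X\prec\kappa,\qquad\|\hat e-\tilde e\|^2\prec\kappa. \tag{A.9}
$$
This proves Theorem 1. ∎

### A.4 Derivation of the Asymptotic Distribution

*Part 1* decomposes the regressors. *Part 2* controls the poorly determined directions in the dense case. *Part 3* bounds three kinds of quadratic forms, and *Part 4* expands the score. We treat one regressor at a time.

Put $\nu=\kappa\bar d\ge m$. By (A.9), the number of cells that meet $\mathcal X$ is $\prec\nu$. A term is *negligible* if it is $\prec m^{-\varepsilon'}\sqrt n$ for some $\varepsilon'>0$.

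*Part 1.* Call a $\mathcal C$-measurable decomposition $\bar x=s+c\cdot f+\lambda\cdot a$ *admissible* in either of two situations. In case (S), $s=0$ and the coefficients are bounded, and we put $M=1$. In case (D), $M=m^\alpha$ for some $\alpha$ in a fixed finite subset of $(0,1/25]$, and
$$
|c_i|,|a_t|,|s_{it}|\lesssim M,\qquad\|s\|\lesssim\sqrt n,\qquad\|Ps\|+\|Qs\|\prec m/M^5. \tag{A.10}
$$
In both cases, $M^2\sqrt{\kappa\nu}$ is negligible.

We check that (2) is admissible. Suppose $A\phi=\mu\phi$ with $\phi\ne0$ and $0<\mu\le1/2$. Then $PQ\phi=-(1-\mu)P\phi$ and $QP\phi=-(1-\mu)Q\phi$. It follows that $P\phi\neq0$ and that $(1-\mu)^2$ is an eigenvalue of $PQP$. By (A.2), $A$ has $O(1)$ distinct eigenvalues in $(0,1/2]$. The intervals that define $\alpha$ are disjoint, so $\alpha$ lies in a fixed finite set for large $m$.

Every eigenvalue $\mu$ of $A$ satisfies $\mu\varrho^2/(\mu+\varrho)^2\le M^{-10}$. Thus
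$$
\|Ps\|^2+\|Qs\|^2=\langle s,As\rangle\lesssim m^2/M^{10},\qquad\sum_i|c_i|^2+\sum_t|a_t|^2\lesssim mM^2 .
$$
Applying $P$ to $\bar x=s+c\cdot f+\lambda\cdot a$ gives
$$
(1+\varrho)c_i=\Phi_i^{-1}\sum_{t\in\mathcal T_i}f_t(\bar x_{it}-\lambda_i'a_t). \tag{A.11}
$$
By the Cauchy–Schwarz inequality, $|c_i|\lesssim M$. The same holds for $a_t$, and hence for $s_{it}$. Finally, $\|s\|\le\|\bar x\|$.

*Part 2.* Consider case (D) and an admissible decomposition. Take any reference point whose deviations $u_i^\circ,v_t^\circ$ from the truth are $\prec m^{-1/2}$, and any fit with $0<\|r\|\prec1$. We claim that
$$
\langle s,r\rangle\prec m\|r\|/M^2. \tag{A.12}
$$

For this part only, apply Proposition 1 with $w=\|r\|^2$ and $h=w/m$. Then $\#\mathcal X\prec1$, and both lists have length $O(\log m)$. Put $\omega=\sqrt wM^3/m$. Form a bipartite graph on the listed matrices by joining $G$ and $H$ when $|GH-I|\le\omega$.

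In each component, choose one matrix $G_*$ among its $G$ and $H^{-1}$. Multiplying along paths shows that $|GG_*^{-1}-I|$ and $|G_*H-I|$ are $O(\omega\log m)$ throughout the component. Outside $\mathcal X$, use the matrix $G_*$ of the relevant component to define
$$
\lambda_i^\circ+\tilde u_i=(G_*')^{-1}\hat\lambda_i,\qquad f_t^\circ+\tilde v_t=G_*\hat f_t .
$$
Set $\tilde u_i=\tilde v_t=0$ on $\mathcal X$. Then $|\tilde u_i|\prec|u_i|+\omega\prec m^{-1/2}$, and similarly for $\tilde v_t$. Moreover,
$$
\sum_iT_i|\tilde u_i|^2+\sum_tN_t|\tilde v_t|^2\prec wM^6 .
$$

Let $\mathcal B$ consist of the cells that meet $\mathcal X$ or have $|G_iH_t-I|>\omega$. By (3), $\#\mathcal B\prec m+w/\omega^2\lesssim m^2/M^6$. Consider $r-\tilde u\cdot f-\lambda\cdot\tilde v$.

Off $\mathcal B$, the unit and the period of a cell share the same $G_*$. There the array equals $u^\circ\cdot\tilde v+\tilde u\cdot v^\circ+\tilde u\cdot\tilde v$, whose norm is $\prec\sqrt{w/m}\,M^3$. On $\mathcal B$, its norm is $\prec\sqrt w+\omega\sqrt{\#\mathcal B}\prec\sqrt w$. By (A.10),
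$$
\langle s,r\rangle\prec\sqrt w\Big(\frac m{M^5}M^3+\sqrt m\,M^3+M\frac m{M^3}\Big)\lesssim\frac{m\sqrt w}{M^2}.
$$
This proves (A.12).

Now take the truth as the reference point, use the fit $(\lambda+\delta u)\cdot(f+\delta v)$ with arbitrary $u$ and $v$, and let $\delta\to0$. Since (A.12) is uniform, we obtain
$$
\|\Pi s\|\prec m/M^2. \tag{A.13}
$$

*Part 3.* All coefficients in this part are $\mathcal C$-measurable.

(a) *Unit forms.* Let $Y_i$ be a sum of boundedly many products of two linear forms in $\chi_i$, whose coefficient norms have product $O(M)$. The $Y_i$ are independent with variance $O(M^2)$. Thus $\sum_iY_i$ is within $O_P(M\sqrt m)$ of its mean.

(b) *Period forms.* Let $Y_{ij}=\sum_{t\in\mathcal T_i\cap\mathcal T_j}k_{ijt}g_{it}e_{jt}$, where $g$ is $e$ or $\xi$ and $|k_{ijt}|\lesssim M/N_t$. The diagonal terms are independent, and
$$
\sum_i\operatorname{Var}(Y_{ii})\lesssim M^2\sum_i\Big(\sum_{t\in\mathcal T_i}N_t^{-1}\Big)^2\le M^2\kappa T .
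$$
The off-diagonal terms have mean zero and are uncorrelated unless they involve the same pair of units. They satisfy $\sum_{i\ne j}\mathbb EY_{ij}^2\lesssim\sum k_{ijt}^2\lesssim M^2T$. Thus $\sum_{i,j}Y_{ij}$ is within $O_P(M\sqrt{m\kappa})$ of its mean.

(c) *Mixed forms.* For matrices with $|\Xi_{it}|\lesssim M$, write $\sum_{\mathcal D}u_i^{\circ\prime}\Xi_{it}v_t^\circ=\sum_{i,j}Y_{ij}$, where
$$
Y_{ij}=u_i^{\circ\prime}\sum_{t\in\mathcal T_i\cap\mathcal T_j}\Xi_{it}\Psi_t^{-1}\lambda_je_{jt},\qquad
\mathbb EY_{ij}^2\lesssim\frac{M^2}{T_i}\sum_{t\in\mathcal T_i\cap\mathcal T_j}N_t^{-2}.
$$
As in (b), the off-diagonal sum has mean zero, and its variance is $O(M^2\kappa)$. Also $\mathbb E|Y_{ii}|\lesssim M/d$. The whole sum is therefore $O_P(M\kappa)$.

All three error orders are negligible.

*Part 4.* Let $\tilde x=s+\xi$, and write $\simeq$ for equality up to negligible terms. If the fitted values can be moved freely along an array $g$, near-optimality implies $|\langle g,\hat e\rangle|\le\|g\|/\sqrt n$. Taking $g=x$ gives
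$$
\langle\tilde x,\hat e\rangle+\langle c\cdot f,\hat e\rangle+\langle\lambda\cdot a,\hat e\rangle\simeq0. \tag{A.14}
$$

Insert (A.8) into the first term. The following contributions are negligible:

- $\langle s,Ae\rangle$, by (A.10);
- $\langle s,r\rangle$, by (A.12);
- $\langle s,u^\circ\cdot v^\circ\rangle$, by (c);
- $\langle\xi,u^\circ\cdot v^\circ+r\rangle\prec\sqrt{m\kappa}$, by Lemma 1.

By (a), (b), and Assumption 3 ii), $\langle\xi,Pe\rangle\simeq B_1$ and $\langle\xi,Qe\rangle\simeq0$.

Let $\tilde W$ be $W$ with $\tilde x$ in place of $\ddot x$. For regressors $k$ and $l$,
$$
\langle\tilde x_k,x_l\rangle=\langle\tilde x_k,\tilde x_l\rangle+\langle\xi_k,\bar x_l-s_l\rangle+\langle s_k,\bar x_l-s_l\rangle .
$$
By independence across units, the first term is $n\tilde W_{kl}+O_P(M^2\sqrt{n\bar d})$. The second is $O_P(\sqrt n)$. The third is zero in case (S), and $\prec m^2/M^4$ in case (D) by (A.10). These errors are negligible after multiplication by $|b|\prec\sqrt{\kappa/n}$. Stacking the regressors, we obtain
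$$
\langle\tilde x,\hat e\rangle\simeq\langle\tilde x,e\rangle-B_1-n\tilde Wb. \tag{A.15}
$$

For the second term of (A.14), use $\mathcal X$ and $G_i$ from Appendix A.3, and put $z_{it}=G_i\hat f_t-f_t^\circ$. Changing the fitted loadings moves the fit along
$$
g_{it}=\mathbf 1\{i\notin\mathcal X\}\,c_i'G_i\hat f_t .
$$
By (3), $\|g\|\prec M\sqrt n$, so $\langle g,\hat e\rangle\prec M$. We have the identity
$$
c_i'f_t+c_i'v_t^\circ=g_{it}-\mathbf 1\{i\notin\mathcal X\}c_i'z_{it}+\mathbf 1\{i\in\mathcal X\}c_i'f_t+\mathbf 1\{i\in\mathcal X\}c_i'v_t^\circ .
$$
The last three arrays have norms $\prec M\sqrt\kappa$, $M\sqrt\nu$, and $M\sqrt{\nu/d}$, respectively. The first and third have bounded rank, and the second has complexity $\prec\kappa$. By Lemma 1 and (A.9), their inner products with $\hat e$ are $\prec M\sqrt{\kappa\nu}$.

Since $\|c\cdot v^\circ\|\prec M\sqrt m$, (A.9) then gives
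$$
\langle c\cdot f,\hat e\rangle\simeq-\langle c\cdot v^\circ,\tilde e\rangle=-\sum_{\mathcal D}(\tilde c_{it}'v_t^\circ)e_{it}+\langle c\cdot v^\circ,Pe\rangle\simeq-B_2 .
$$
Here the sum is a period form with mean $B_2$, and the last inner product is a mixed form.

Interchanging units and periods gives $\langle\lambda\cdot a,\hat e\rangle\simeq-\sum_{\mathcal D}(\tilde a_{it}'u_i^\circ)e_{it}$. This sum is a unit form. Its mean is $B_3$, because the errors are serially uncorrelated. Together with (A.14) and (A.15), we have shown that, for every admissible decomposition,
$$
n\tilde W(\hat\beta-\beta)\simeq\langle\tilde x,e\rangle-B. \tag{A.16}
$$

Any linear combination of the arrays $x-\tilde x$ has rank at most $2R$. Assumption 4 and the concentration of $\langle\tilde x_k,\tilde x_l\rangle$ therefore give $\tilde W\ge I/C$. By Assumption 3 ii), the conditional variance of $\langle\tilde x,e\rangle/\sqrt n$ is at least $\tilde W/C$. Both matrices are bounded above because $\|s\|\lesssim\sqrt n$.

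The unit sums $\sum_t\tilde x_{it}e_{it}$ are independent. By Burkholder's inequality, their fourth moments are $O(M^4T_i^2)$. Lyapunov's condition holds because $M^4\bar d/n\to0$.

Finally, $\tilde x-\ddot x=\Pi s$ is $\mathcal C$-measurable. It vanishes in case (S). In case (D), (A.13) shows that replacing $\tilde x$ by $\ddot x$ changes both variance matrices by $\prec M^{-2}$ and changes (A.16) by a negligible amount. This proves Theorem 2. ∎

### A.5 Proof of Theorem 3

*Part 1 (The two halves).* By Hoeffding's inequality, each count in $\mathcal D_j$ is wpa1 at least a third of the original count. Conditional on the coins, Assumptions 1–3 and 5 then hold for $\mathcal D_j$.

Given the data, the summands in Assumption 4 form bounded arrays of complexity $O(m)$. By Lemma 1 i) and Hoeffding's inequality, their sum over $\mathcal D_j$ differs from half their sum over $\mathcal D$ by $\prec\sqrt{mn\ell}$. This is smaller than $n$ by a power of $m$, so Assumption 4 also holds.

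We keep the decomposition of $\bar x$ from the full sample. In case (D), the sum of $f_ts_{it}$ over the cells of unit $i$ in $\mathcal D_j$ has mean equal to half the full sum, and variance $O(M^2\ell T_i)$. The same bound applies to periods. The projections for $\mathcal D_j$ therefore satisfy
$$
\|P_js\|^2+\|Q_js\|^2\prec m^2/M^{10}+M^2\ell m\lesssim m^2/M^{10},
$$
because $\alpha\le1/25$. The decomposition remains admissible, and (A.16) holds on each half. The matrix corresponding to $n\tilde W$ is $n\tilde W/2+O_P(M^2\sqrt{n\ell})$. Hence
$$
\tfrac12n\tilde W(\hat\beta_j-\beta)\simeq\sum_{\mathcal D_j}\tilde x_{it}e_{it}-B(\mathcal D_j). \tag{A.17}
$$

*Part 2 (The halves have the same bias term).* The contribution of period $t$ to $B_2$ has the form $M\varphi(S_t/N_t)$, where $S_t$ is the sum over $\mathcal I_t$ of the bounded quantities
$$
\lambda_i\lambda_i',\qquad\sigma_{it}^2\lambda_i\lambda_i',\qquad\lambda_ic_i'/M,\qquad\sigma_{it}^2\lambda_ic_i'/M .
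$$
The function $\varphi$ is homogeneous of degree zero. By (A.1), its first two derivatives are bounded near $S_t/N_t$. On $\mathcal D_j$, the argument can be taken to be twice the half-sample sum divided by $N_t$. This differs from $S_t/N_t$ by $\prec d^{-1/2}$. Thus $B_2$ changes by $\prec Mm/\sqrt d=M\sqrt{m\kappa}$.

The contribution of unit $i$ to $B_3$ has the same structure. Its argument changes by a mean-zero amount that is $\prec\sqrt{\ell/d}$. In a second-order Taylor expansion, the linear terms are independent across units and sum to $O_P(M\sqrt m)$. The remainders sum to $\prec Mm\ell/d\lesssim M\sqrt{m\kappa}$.

For $B_1$, first drop the pairs $(t,t')$ that lie in different blocks. At most $k$ pairs at distance $k$ straddle a given block boundary. By Assumption 3 iv), each unit's contribution changes by $O(1/\ell)$, both on $\mathcal D$ and on $\mathcal D_j$. The total change is $O(\sqrt{m\kappa})$. What remains is the trace of $\Phi_i^{-1}$ times a sum over blocks, with summands bounded by a multiple of the block length. The argument for $B_3$ applies to it.

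Consequently, $B(\mathcal D_j)\simeq B$. Subtracting the sum of (A.17) over $j=1,2$ from twice (A.16) gives
$$
n\tilde W(\tilde\beta-\beta)\simeq\langle\tilde x,e\rangle. \tag{A.18}
$$

*Part 3 (The covariance estimator).* Let $P_i$ and $\hat P_i$ be the blocks of $P$ and $\hat P$ for unit $i$. Since $\operatorname{rank}\hat P_i\le\operatorname{rank}P_i$, their operator norms satisfy, for $i\notin\mathcal X$,
$$
\|\hat P_i-P_i\|^2=\|(I-\hat P_i)P_i\|^2\lesssim T_i^{-1}\sum_{t\in\mathcal T_i}|z_{it}+v_t^\circ|^2 .
$$
For $i\in\mathcal X$, use the bound one. The same argument applies to $Q$. Therefore, for every array $g$,
$$
\|(\hat P-P)g\|^2+\|(\hat Q-Q)g\|^2\prec\nu\|g\|_\infty^2. \tag{A.19}
$$

Write $\mathcal M=\rho(\hat A+\rho I)^{-1}$, so that
$$
\hat x-\tilde x=\mathcal M(c\cdot f+\lambda\cdot a)-(I-\mathcal M)\xi-(I-\mathcal M)s .
$$
Both $\|\mathcal M\hat P\|^2$ and $\|\mathcal M\hat Q\|^2$ are at most $\|\mathcal M\hat A\mathcal M\|\le\rho$. By (A.19), the first term has squared norm $\prec M^2(\rho n+\nu)$. The range of $\hat A$ consists of restrictions of matrices of rank at most $2R$. By Lemma 1, the second term has squared norm $\prec m$.

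The third term arises only in case (D). Let $s^*$ be the residual in (2) with ridge parameter $m^{-1/2}\le\varrho$. The spectral decomposition of $A$ gives $\|s-s^*\|\le\|\Pi s\|$ and $\langle s^*,As^*\rangle\lesssim m^{3/2}$. The argument at (A.11) gives $\|s^*\|_\infty\lesssim m^{1/4}$. By (A.19), $\langle s^*,\hat As^*\rangle\prec m^{3/2}$. Since $(I-\mathcal M)^2\le\hat A/\rho$, (A.13) yields
$$
\|(I-\mathcal M)s\|^2\prec m^{11/6}+m^2/M^4 .
$$

Using $\kappa\rho=d^{-1/3}$, we conclude in both cases that $\sqrt\kappa\,\|\hat x-\tilde x\|$ is negligible. In particular, $\hat W-W=o_P(1)$.

By (A.9), $\|\hat e\|_\infty\prec\sqrt\kappa$ and $\|\hat e-e\|\prec\sqrt m$. Also $\|\tilde x\|_\infty\prec M$. For entrywise products,
$$
\|\hat x\hat e-\tilde xe\|\le\|\hat e\|_\infty\|\hat x-\tilde x\|+\|\tilde x\|_\infty\|\hat e-e\|
$$
is thus negligible. Each entry of $n^{-1}\sum_{\mathcal D}e_{it}^2\tilde x_{it}\tilde x_{it}'$ has variance $O(M^4\bar d/n)$, and the mean of this matrix is $\Omega+o_P(1)$. Hence $\hat\Omega-\Omega=o_P(1)$. The theorem follows from (A.18) and the central limit theorem in Appendix A.4. ∎
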